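\documentclass[11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\NP}{\textsf{NP}}

\title{A Short Hardness Proof for Jump Stability in Topological Distance Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bullinger and Suksompong proved that deciding whether a topological distance game has a jump stable assignment is \NP-complete under the reciprocal distance factor function, even on topology graphs with a constant number of components and linearly many nodes.
We give a short proof of their theorem that needs neither utility estimates nor case distinctions.
It also shows more: hardness holds for every strictly decreasing distance factor function, on connected graphs with four nodes per agent, and with binary utilities under which each agent has exactly one friend.
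The same instances show that it is \NP-hard to decide whether beneficial jumps can lead from a given assignment to a stable one.
\end{abstract}

\section{Introduction}

You and two colleagues, Ann and Ben, walk onto an almost deserted office floor.
You want a desk beside Ann, Ann wants one beside Ben, and Ben wants one beside you.
On a crowded floor, one of you might have to give up because all the good desks are taken.
Today there is a free desk beside everyone, so whoever is dissatisfied will move.
Can the three of you ever settle down?
You can precisely when the floor has three desks that are pairwise adjacent.
If many such teams arrive, each of them needs a triangle of its own.

This scenario is a \emph{topological distance game (TDG)}, a model due to \citet{BuSu24}.
In a TDG, agents occupy nodes of a graph, and the value that one agent has for another is discounted according to how far apart they are.
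The central complexity theorem of \citet[Theorem~4.7]{BuSu24} concerns \emph{jump stable} assignments, in which nobody gains by moving to an empty node.
It says that, when distance~$k$ is discounted by the factor $1/k$, deciding whether such an assignment exists is \NP-complete, even if the graph has a constant number of connected components and $\Theta(n)$ nodes, where $n$ is the number of agents.
The purpose of this note is to show that the office scenario is nearly a proof of this theorem.

\subsection{Our Results}

In Section~\ref{sec:warmup}, we observe that if each agent cares only about a single friend and every node has at least $n$ neighbors, then jump stability simply means that everyone is adjacent to her friend.

In Section~\ref{sec:hardness}, we use this to prove the theorem of Bullinger and Suksompong.
We take an instance of \textsc{Partition into Triangles} on a tripartite graph and raise all degrees without creating a triangle.
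The resulting graph is connected and has $4n$ nodes, the utilities are binary, and the reduction is valid for every strictly decreasing distance factor function.

In Section~\ref{sec:dynamics}, we deduce from the same construction that possible convergence of the jump dynamics is \NP-hard to decide, a result that previously had a separate reduction \citep[Theorem~5.3]{BuSu24}.

Appendix~\ref{app:triangles} recalls the textbook proof that our starting problem is \NP-hard.
Appendix~\ref{app:cycle}, which the hardness results do not use, shortens the proof of the known characterization for cycle topologies in which each agent cares about at most one friend.

\subsection{Related Work}

The closest work is the original proof by \citet{BuSu24}.
It starts from \textsc{Exact $3$-Cover}, pads the instance until certain size inequalities hold, and builds a game with three types of agents on four components.
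The utilities include negative values tuned to the reciprocal function, and the analysis combines counting arguments with utility estimates to determine which components are full.
Much of this effort arises because an agent may stay put merely for lack of room; our construction removes that possibility.
Three agents who chase each other already appear in their paper, as an example without a stable assignment and as a gadget for the dynamics (Theorems~4.3 and~5.3 there).
Our games consist of nothing but such triples.

Secondly, one can reach the theorem through \emph{anti-coordination games}.
With binary utilities on the complete bipartite graph $K_{n,n}$, an assignment is jump stable exactly when every agent has at least half of her friends on the opposite side.
Deciding whether a directed graph has such a bipartition is \NP-complete, as shown by \citet{KPR13}, who also use a directed $3$-cycle as the obstruction, and by \citet{BBHY17}.
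This route leaves all of the work to the hardness proof for another equilibrium problem; Kun et al., for instance, reduce from balanced unfriendly partitions, which are themselves a kind of equilibrium.
It also cannot give hardness with one friend per agent, where the question becomes a bipartiteness test.
We do not use these results.

Thirdly, \textsc{Partition into Triangles} is a familiar starting point for \emph{seat arrangement} problems.
\citet{BHJO20} apply it to envy-freeness, with the input graph encoded in the preferences and the seats forming disjoint triangles.
In our reduction, these two roles are reversed.

Finally, \citet{DEKS24} study the complexity of individual rationality in TDGs.
In the related \emph{distance preservation games}, where agents on the unit interval have ideal distances to one another, \citet{ACLN25} prove that deciding the existence of a jump stable outcome is \NP-complete even if each agent cares about at most one other agent.
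Their reduction is from a number partitioning problem, and TDGs have no counterpart of ideal distances.

\section{Preliminaries}
\label{sec:prelim}

We follow the notation of \citet{BuSu24} and write $[k]=\{1,\dots,k\}$.
A TDG has a set $N$ of $n$ \emph{agents}, and each agent~$i$ has a \emph{utility function} $u_i\colon N\to\mathbb R$ with $u_i(i)=0$.
Utilities are \emph{binary} if they take only the values $0$ and $1$.
If $u_i(j)>0$, then $j$ is a \emph{friend} of~$i$; these pairs $(i,j)$ are the arcs of the \emph{friendship graph}.

The game is played on a simple undirected \emph{topology graph} $G=(V,E)$ with $|V|>n$, whose shortest-path distance we denote by $d_G$.
An \emph{assignment} is an injection $\lambda\colon N\to V$, and the nodes outside its image are \emph{empty}.
A \emph{distance factor function} is a strictly decreasing function $f\colon\mathbb Z_{\ge1}\to\mathbb R_{>0}$, extended by $f(\infty)=0$; the \emph{reciprocal} one is $f(k)=1/k$.
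Under $\lambda$, agent~$i$ receives
\[
u_i(\lambda)=\sum_{j\in N\setminus\{i\}} f\bigl(d_G(\lambda(i),\lambda(j))\bigr)\cdot u_i(j).
\]

\begin{definition}
A \emph{jump} moves one agent to an empty node and leaves all others in place.
It is \emph{beneficial} if it strictly increases the utility of that agent.
An assignment that admits no beneficial jump is \emph{jump stable}.
\end{definition}

In computational problems, $f$ is fixed, and the input consists of $G$ and rational utilities.
We rely on one outside fact, namely that the following problem is \NP-hard (\citealp[pp.~68--69]{GaJo79}; for the tripartite form, see \citealp[Proposition~5.1]{CKW14}, or Appendix~\ref{app:triangles}).

\begin{quote}
\textsc{Partition into Triangles} on tripartite graphs:
Given a graph $H$ with $3q\ge 3$ vertices, together with a partition of these vertices into independent sets $A_1,A_2,A_3$, does $H$ contain $q$ vertex-disjoint triangles?
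\end{quote}

\section{Warm-Up: One Friend per Agent}
\label{sec:warmup}

Suppose that agent~$i$ has one friend~$j$ and utility $0$ for everyone else.
Since $f$ is strictly decreasing, for every empty node $v$,
\begin{equation}
\label{eq:closer}
\text{the jump of $i$ to $v$ is beneficial}
\iff d_G(v,\lambda(j))<d_G(\lambda(i),\lambda(j)).
\end{equation}
When there is plenty of room, this makes stability easy to describe.

\begin{proposition}
\label{prop:room}
Suppose that each agent has exactly one friend and utility $0$ for everyone else, and that every node of $G$ has at least $n$ neighbors.
Then an assignment is jump stable if and only if every agent is adjacent to her friend.
\end{proposition}

\begin{proof}
By \eqref{eq:closer}, an agent adjacent to her friend has no beneficial jump.
Any other agent has one: her friend's node has at least $n$ neighbors, and at most $n-1$ of them are occupied.
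\end{proof}

\section{Hardness of Jump Stability}
\label{sec:hardness}

We are now ready for the main theorem, which contains Theorem~4.7 of \citet{BuSu24}.

\begin{theorem}
\label{thm:main}
For every distance factor function, deciding whether a TDG has a jump stable assignment is \NP-hard, even if $G$ is connected, $|V|=4n$, utilities are binary, and each agent has exactly one friend.
For the reciprocal distance factor function, the problem is \NP-complete, with or without these restrictions.
\end{theorem}

\begin{proof}
For the reciprocal function, an assignment can be verified in polynomial time by evaluating each of the at most $n|V|$ jumps, so the problem lies in \NP.

For hardness, let $(H,A_1,A_2,A_3)$ be an instance of \textsc{Partition into Triangles} with $n=3q$ vertices.
We create $n$ agents, divided into $q$ \emph{teams} of three.
In each team $\{a_1,a_2,a_3\}$, we set $u_{a_1}(a_2)=u_{a_2}(a_3)=u_{a_3}(a_1)=1$; all other utilities are~$0$.
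To obtain $G$, add to $H$ three sets $W_1,W_2,W_3$ of $n$ new nodes each.
Then add all edges between $W_k$ and $A_k$ for $k\in[3]$, as well as all edges between $W_2$ and $W_1\cup W_3$; see Figure~\ref{fig:reduction}.
The graph $G$ is connected, has $4n$ nodes, and can be built in polynomial time.
It has two further properties.
\begin{enumerate}
\item[(i)] \emph{Every node has at least $n$ neighbors}, since it is adjacent to all of some $W_k$.
\item[(ii)] \emph{Every triangle of $G$ lies in $H$}, since the neighborhood of a new node is one of the independent sets $A_1\cup W_2$, \ $A_2\cup W_1\cup W_3$, and $A_3\cup W_2$.
\end{enumerate}
By (i) and Proposition~\ref{prop:room}, an assignment is jump stable if and only if every team occupies a triangle of $G$.
By (ii), such an assignment exists if and only if $H$ contains $q$ vertex-disjoint triangles.
\end{proof}

\begin{figure}[ht]
\centering
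\begin{tikzpicture}[blob/.style={circle,draw,fill=white,minimum size=9mm}]
\draw[dashed,rounded corners] (-0.8,1.15) rectangle (5.8,3.05);
\node at (6.2,2.1) {$H$};
\foreach \k/\x in {1/0,2/2.5,3/5}{
  \node[blob] (A\k) at (\x,1.8) {$A_{\k}$};
  \node[blob] (W\k) at (\x,0) {$W_{\k}$};
  \draw[line width=2pt] (A\k) -- (W\k);
}
\draw[line width=2pt] (W1) -- (W2) -- (W3);
\draw (A1) -- (A2) -- (A3);
\draw (A1) to[bend left=32] (A3);
\end{tikzpicture}
\caption{The topology graph in the proof of Theorem~\ref{thm:main}.
Circles are independent sets, thin lines stand for the edges of $H$, and thick lines stand for complete bipartite graphs.}
\label{fig:reduction}
\end{figure}

Bullinger and Suksompong wanted hard instances in which distances matter, as opposed to the disjoint cliques that come from hedonic games.
Our instances meet this goal: since $G$ is connected, every incentive to jump is caused by the decay of~$f$.

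\section{Dynamics}
\label{sec:dynamics}

The jump dynamics \emph{possibly converges} from an initial assignment if some sequence of beneficial jumps leads from it to a jump stable assignment.
By adding an initial assignment to our construction, we obtain a strengthening of Theorem~5.3 of \citet{BuSu24}, which gives hardness for non-negative utilities.

\begin{theorem}
\label{thm:dynamics}
For every distance factor function, it is \NP-hard to decide whether the jump dynamics possibly converges from a given assignment, even under all the restrictions of Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
Take the game constructed above, and start with member $a_k$ of each team in $W_k$, for $k\in[3]$.
If $H$ has no $q$ vertex-disjoint triangles, there is no jump stable assignment to reach.
Otherwise, reserve one of these triangles for each team, and name its vertices $x_1,x_2,x_3$ so that $x_k\in A_k$.
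Let $a_3$ jump to $x_1$, then $a_2$ to $x_2$, and finally $a_1$ to $x_3$.
The jumping agents leave $W_3$, $W_2$, and $W_1$ while their friends are in $W_1$, at $x_1$, and at $x_2$, respectively.
Thus, each of them is adjacent to her friend after her jump but not before, so all three jumps are beneficial.
Once all teams have moved, each team occupies a triangle, and the assignment is jump stable.
\end{proof}

\section{Discussion}

We have seen that the hardness of jump stability requires no enemies, no weights, and no particular distance factor function.
When agents chase each other in threes and all degrees are at least~$n$, a stable assignment amounts to a packing of triangles.

Our argument depends on large degrees, so it does not address games with one friend per agent on trees or on graphs of bounded degree.
Nor does it yield the \textsf{coNP}-hardness of deciding whether the dynamics \emph{necessarily} converges \citep[Theorem~5.4]{BuSu24}.
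It would be interesting to know whether that result also holds with one friend per agent.

\appendix

\section{Triangles in Tripartite Graphs}
\label{app:triangles}

For the reader's convenience, we recall why the problem stated in Section~\ref{sec:prelim} is \NP-hard.
The gadget is that of \citet{GaJo79}.
As in \citet{CKW14}, it is applied to \textsc{$3$-Dimensional Matching}, which is \NP-complete \citep{Karp72}: given disjoint nonempty sets $X_1,X_2,X_3$ of equal size and $T\subseteq X_1\times X_2\times X_3$, decide whether some subset of $T$ covers each element exactly once.

Start with the elements as vertices.
For each $t=(x_1,x_2,x_3)\in T$, add a new triangle $t_1t_2t_3$, and for each $k\in[3]$, add an edge $e_{t,k}$ with two new endpoints, both joined to $x_k$ and to $t_k$.
A tripartition is obtained by putting $X_k$ and all vertices $t_k$ into $A_k$, and one endpoint of $e_{t,k}$ into each of the other two parts.

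Every triangle is either some $t_1t_2t_3$, or consists of some $e_{t,k}$ together with $x_k$ or $t_k$.
If a partition into triangles uses $t_1t_2t_3$, then each $e_{t,k}$ must go with $x_k$; if not, each $t_k$ must go with $e_{t,k}$.
Both options cover the nine new vertices of $t$ exactly once.
The first also covers the three elements of $t$, and the second covers no element.
Hence, partitions into triangles correspond to subsets of $T$ that cover each element exactly once.

\section{Cycle Topologies}
\label{app:cycle}

In contrast to Theorem~\ref{thm:main}, games with one friend per agent are easy when $G$ is a cycle.
We give a condensed proof of this result.
The non-existence argument, the greedy completion, and the idea of a zigzag are all due to \citet{BuSu24}.
Our only change is to use a single layout, with one exchange for a lone odd cycle, in place of their separate layouts for even cycles, long odd cycles, $3$-cycles, and $5$-cycles.

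\begin{theorem}[{\citealp[Theorem~4.3]{BuSu24}}]
Let $G$ be a cycle with more than $n$ nodes, and suppose that every agent has at most one friend and utility $0$ for everyone else.
For every distance factor function, there is no jump stable assignment if the entire friendship graph is a directed cycle of length $3$ or $5$.
In all other cases, one exists and can be found in polynomial time.
\end{theorem}

\begin{proof}
First, let the friendship graph be a cycle of length $3$ or $5$, and write $i^-$ for the agent whose friend is~$i$.
Suppose that a stable assignment exists, and list the agents in their order around $G$, starting from an empty node~$v$.
The first agent~$j$ and the last agent~$k$ each have an empty neighboring node, so by \eqref{eq:closer} their other neighbors are $j^-$ and $k^-$.
For $n=3$, this gives $j^-=k^-$, a contradiction.
For $n=5$, the list is $j,j^-,x,k^-,k$, and by symmetry we may assume that $x$ is not the friend of~$j$.
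Neither is $j^-$ or $k$, so her friend is $k^-$.
Both routes from $j$ to $k^-$ have length at least $3$, as one passes $j^-$ and $x$ and the other passes $v$ and~$k$.
Thus, $j$ gains by jumping next to $k$, again a contradiction.

For existence, call a partial assignment \emph{settled} if the friends of all placed agents are placed and no placed agent has a beneficial jump.
It suffices to find a settled partial assignment that includes all friendship cycles.
Indeed, as long as agents remain, one of them has no unplaced friend.
Putting her on an empty node closest to her friend (on any empty node if she has none) keeps the assignment settled by \eqref{eq:closer}.
In particular, we are done if there is no friendship cycle.

To place a friendship cycle of length $m$ on consecutive nodes $c_1,\dots,c_m$, follow the cycle from any of its agents, using the odd positions in increasing order and then the even positions in decreasing order:
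\[
c_1,\ c_3,\ c_5,\ \dots,\ c_4,\ c_2 .
\]
In this \emph{zigzag}, everyone is within distance $2$ of her friend, so a beneficial jump requires an empty node next to that friend.
Only $c_1$ and $c_m$ can have an empty neighbor.
The agent whose friend is at $c_1$ is at $c_2$, and for even $m$, the agent whose friend is at $c_m$ is at $c_{m-1}$.
Hence, nobody in the zigzag wants to jump if $m$ is even or the node after $c_m$ is occupied.
\begin{itemize}
\item If there are several friendship cycles, which are necessarily disjoint, place their zigzags side by side in the same direction, except that the last one is mirrored.
Then every end $c_m$ touches another zigzag.
\item If there is exactly one friendship cycle and it misses some agent, choose an agent outside it whose friend, if any, lies on it.
Start the zigzag so that this friend receives $c_m$, and put the chosen agent on the node after $c_m$.
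\item If one cycle contains all agents, only odd $m\ge7$ remains to be treated.
Exchange the occupants of $c_{m-1}$ and $c_m$, so that the cycle runs through $c_{m-2},c_{m-1},c_m,c_{m-3}$.
The first two of these steps join adjacent nodes.
The third spans distance at most $3$, and the nodes $c_{m-5},\dots,c_{m-1}$ within distance $2$ of $c_{m-3}$ are all occupied.
All other steps are unchanged.
\end{itemize}
Each case yields a settled partial assignment, and the whole construction takes polynomial time.
\end{proof}

\end{document}
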